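# TWO MISTAKES MAKE HALFSPACE RECONFIGURATION UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a labeled sample and two halfspaces with integer weights, can one be turned into the other by unit changes of single weights, never misclassifying more than $k$ examples? We show that this problem is undecidable, and we find the exact boundary in both the budget and the dimension. It is EXPSPACE-complete for $k\le1$ and undecidable for every $k\ge2$. It is decidable in dimension at most three and undecidable for one fixed sample in dimension four. The bottleneck, the least budget that admits a path, has no computable approximation: for every $K\ge2$, no algorithm can tell whether two zero-error halfspaces are joined with at most two errors or require more than $K$. When the endpoints have large margin, following the segment between them approximates the bottleneck within a factor of two. No algorithm achieves a smaller constant, however finely the grid is refined.

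## 1 INTRODUCTION

A model in service is often updated a little at a time, and every intermediate model has to be acceptable. Anonymous (2027) casts this as a reconfiguration problem, in which local edits must carry one hypothesis to another within an error budget. That paper gives halfspaces two configuration graphs. In the *chamber model*, the vertices are sign patterns on the sample, and reachability takes polynomial time once either the dimension or the budget is fixed. In the *grid model*, the vertices are lattice weight vectors, and a move changes one weight by one step. For the grid, the paper proves that large margin guarantees a path and exhibits barriers, but it gives no decision procedure.

The grid is infinite. The usual polynomial-space bound for reconfiguration does not apply to it, because a path between two short weight vectors may have to visit long ones. This looks like a technicality. A sample has finitely many sign patterns, the error is invariant under scaling, and an integer program with a solution has a short solution.

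We ask whether the grid problem is decidable at all. To our knowledge the question has not been raised. The answer is no, even under each of the two restrictions that make the chamber problem easy.

### 1.1 Our Results

Write $e(w)$ for the number of examples misclassified by $w\in\mathbb Z^d$. The *bottleneck* $\beta(p,q)$ is the minimum, over lattice paths from $p$ to $q$, of the largest error on the path. The problem GRID-RECONFIGURATION asks whether $\beta(p,q)\le k$. Section 2 gives the definitions in full.

**The budget.** Our main theorem gives undecidability with an arbitrarily large gap.

**Theorem 1.1.** *Fix $K\ge2$. No algorithm, given a sample and weights $p,q$ with $e(p)=e(q)=0$, distinguishes $\beta(p,q)\le2$ from $\beta(p,q)>K$. Consequently,* GRID-RECONFIGURATION *is undecidable for every fixed budget $k\ge2$. Moreover, there is no function $\Phi:\mathbb N\to\mathbb N$ for which some algorithm always returns a value between $\beta$ and $\Phi(\beta)$.*

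The two remaining budgets are decidable, and we determine their complexity.

**Theorem 1.2.** GRID-RECONFIGURATION *is* EXPSPACE*-complete for $k=0$ and for $k=1$.*

By the space hierarchy theorem, even the realizable case therefore lies outside PSPACE.

**The dimension.** The threshold in the dimension is also exact.

**Theorem 1.3.** *The bottleneck is computable for $d\le3$. For every $d\ge4$ there are a sample, a budget $k$, and a weight $q$ such that membership in the component of $q$ in $\{w\in\mathbb Z^d:e(w)\le k\}$ is undecidable.*

**Margin.** Let $R$ be the largest Euclidean norm of an example. Call a weight *robust* if its functional margin exceeds $R\sqrt d/2$ on every example it classifies correctly. This is the threshold above which Anonymous (2027) connects zero-error weights. Refining the grid by an integer factor $s$ amounts to replacing $p,q$ by $sp,sq$.

**Theorem 1.4.** *For robust $p,q$, we have $\beta(p,q)\le e(p)+e(q)\le2\beta(p,q)$. For every $k\ge3$, no algorithm, given a sample and robust $p,q$ with $e(p)=e(q)=k$, distinguishes the following cases:*

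1. *$\beta(sp,sq)\le k+2$ for every integer $s\ge1$;*
2. *$\beta(sp,sq)=2k$ for every integer $s\ge1$.*

*Hence two is the least constant factor within which an algorithm can approximate the bottleneck of robust endpoints.*

**A fixed sample.** The sample in Theorem 1.1 varies with the instance. For zero-error endpoints this is unavoidable.

**Proposition 1.5.** *For each sample there exists an algorithm that, given $p,q$, returns a value between $\beta(p,q)$ and $\beta(p,q)+e(p)+e(q)$.*

By Theorem 1.1, this algorithm cannot be computed from the sample.

### 1.2 Our Techniques

**Errors as storage.** Repeating an example makes it a hard linear constraint, and such constraints can simulate a system of counters. They do not supply zero tests. We obtain these by having a walker carry the contents of its counters through a graph, paying one error for each vertex at which something is stored. An edge tests a counter by refusing to carry it. An honest walker occupies at most two vertices, regardless of the number of counters.

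**Amplifying the gap.** A dishonest walker can pass a test by leaving something behind, at the cost of one more error. We therefore place several copies of the whole construction along every edge, and recurse. Some copy is always untouched. Cheating through it exhausts the budget, so nothing can be left elsewhere at that moment. Each level raises the dishonest cost by one, while the honest cost stays at two.

**Upper bounds.** With one error, a path can go far into the violation of only one constraint at a time. We summarize these excursions by elimination in a binomial ideal. In dimension three, the obstacles to connectivity lie along finitely many lines, which give room for one counter. Dimension four has room for two counters and a planar control graph.

### 1.3 Other Related Work

**Reconfiguration.** Anonymous (2027) proves PSPACE-hardness of approximating the bottleneck for a class of clauses, and proves no hardness for halfspaces. We use that paper's routing theorem and a variant of its isolated lattice point (its Proposition D.4). Kimura & Suzuki (2019) classify reconfiguration of integer linear systems. Their variables are bounded, their moves may be long, and their hardest case is PSPACE-complete.

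**Counter systems.** Our reductions start from the two-counter machines of Minsky (1967) and the commutative semigroups of Mayr & Meyer (1982). The case $k=0$ of Theorem 1.2 is essentially a translation of the latter work. The link between lattice walks and binomial ideals also underlies Markov bases (Diaconis & Sturmfels, 1998).

Our budget threshold parallels the boundary between one and two zero-testable counters. Reachability with one such counter is decidable (Reinhardt, 2008). Ackermannian upper bounds hold for nested zero tests (Guttenberg et al., 2025) and for bidirected pushdown vector addition systems (Ganardi et al., 2022). The last paper uses Gröbner bases to summarize excursions, as we do. Our summaries do not nest, which gives exponential space.

The amplification behind Theorem 1.1 is, to our knowledge, new. Its use of an untouched copy recalls pebbling arguments (Cook, 1974). We also borrow the undirected simulation of a deterministic machine from Post (1947), and the undoing of a computation from Bennett (1973).

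### 1.4 Discussion

The lower bounds need unbounded weights. If the input also specifies a bounding box, the problem is in PSPACE by the standard argument. Theorem 1.1 says that no computable choice of box is safe: a two-error path may exist only through weights whose size has no computable bound in the input length. For budgets zero and one, doubly exponential weights suffice.

Refinement does not remove the difficulty. The cheap paths in Theorem 1.4 shrink the weights until a single step can cross two hyperplanes at once, and this is possible at every resolution.

### 1.5 Open Problems

**Both thresholds at once.** Our construction with budget two has large dimension, and our construction in dimension four has a large budget. We do not settle the case $(d,k)=(4,2)$.

**Other approximation guarantees.** Theorem 1.1 excludes guarantees that depend only on $\beta$. What is the best computable factor as a function of the dimension or the sample size?

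### 1.6 Paper Organization

Section 2 collects definitions and imported results. Appendix A encodes rewriting systems as samples. Appendix B proves Theorems 1.1 and 1.4. Appendix C proves Theorem 1.2 and Proposition 1.5, and Appendix D proves Theorem 1.3.

## 2 PRELIMINARIES

### 2.1 Halfspaces on the Grid

Examples $(x_i,y_i)\in\mathbb Q^d\times\{-1,1\}$ are given in binary. After clearing a common denominator, we identify each with the integer linear form $\ell_i(w)=y_i\langle w,x_i\rangle$. A dilation identifies the grid of any resolution with $\mathbb Z^d$.

**Definition 2.1.** A *sample* is a list $\ell_1,\dots,\ell_t$ of homogeneous integer linear forms on $\mathbb Z^d$, with repetitions allowed. The form $\ell_i$ is *violated* at $w$ if $\ell_i(w)\le0$. Let $e(w)$ count the violated forms, and put $F_k=\{w:e(w)\le k\}$. A *move* adds $\pm1$ to one coordinate, and a *path* is a finite sequence of moves. The bottleneck $\beta(p,q)$ is the least $k$ for which a path in $F_k$ joins $p$ to $q$.

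Put $\theta=R\sqrt d/2$.

**Proposition 2.2** (Anonymous, 2027, Theorem D.3, applied to a subsample)**.** *If $\ell_i(p),\ell_i(q)>\theta$ for all $i\in I$, then some path from $p$ to $q$ keeps $\ell_i$ positive for all $i\in I$.*

### 2.2 Counter Graphs

**Definition 2.3.** A *counter graph* is a finite loopless multigraph with two terminals $a\ne b$ and a finite set of counters. Each edge has an orientation $(u,v)$, an *effect* $\delta$ that is zero or a unit vector, and a set of *tested* counters. A *configuration* is a vertex together with a vector $c$ of nonnegative integer counter values. The edge joins $(u,c)$ and $(v,c+\delta)$, in both directions, whenever $c$ vanishes on its tested counters.

**Proposition 2.4** (Minsky, 1967)**.** *There is a two-counter graph $M$, each edge of which either increments one counter or tests one counter, for which*
$$U=\{n\in\mathbb N:(a,(n,0))\text{ is connected to }(b,(0,0))\}$$
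*is undecidable.*

To obtain this form, take a deterministic two-counter program with undecidable halting set, and make it empty its counters before halting. A decrement is an increment edge crossed backward. Loops are removed by inserting an increment and a decrement. Every configuration has at most one successor, and the halting configuration has none. The set of configurations that lead to halting is therefore closed under steps in both directions.

### 2.3 Rewriting Systems and Congruences

A *rewriting system* has a finite set $\Pi$ of *places* and finitely many *rules* $\alpha_j\leftrightarrow\alpha'_j$, with $\alpha_j,\alpha'_j\in\mathbb N^\Pi$. A *marking* is an element of $\mathbb N^\Pi$. A *derivation* repeatedly replaces a marking $\alpha_j+r$ by $\alpha'_j+r$ or conversely, where $r\in\mathbb N^\Pi$.

**Proposition 2.5** (Mayr & Meyer, 1982; Koppenhagen & Mayr, 2000)**.** *It is* EXPSPACE*-hard to decide, given a rewriting system and markings $m_0,\gamma$, whether a derivation leads from $m_0$ to some $m\ge\gamma$.*

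More generally, let $P=\mathbb Z^r\times\mathbb N^{n-r}$, and let $\mathcal R$ be a set of pairs in $P$. A *chain* is a sequence whose consecutive terms are translates, by elements of $P$, of pairs from $\mathcal R$ in either order. Being joined by a chain is the *congruence generated by* $\mathcal R$. Bounds on entries below refer to absolute values.

**Proposition 2.6** (Rédei, 1965; Mayr & Meyer, 1982; Dubé, 1990)**.** *Every congruence on $P$ is finitely generated. There is an absolute constant $c$ such that the following hold whenever $\mathcal R$ has entries at most $D$, where $D\ge2$ and $D^*=D^{2^{cn}}$.*

1. *Two congruent vectors with entries at most $D$ are joined by a chain with entries at most $D^*$.*
2. *Let $P'$ be obtained from $P$ by replacing one factor $\mathbb Z$ by $\mathbb N$. The restriction of the congruence to $P'$ is generated, as a congruence on $P'$, by pairs with entries at most $D^*$.*

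The cited results are stated for nonnegative coordinates or polynomial ideals. Represent each factor $\mathbb Z$ by $\mathbb N^2$ with the relation $(1,1)\equiv(0,0)$, and represent a pair $(u,v)$ by $X^u-X^v$. Part 1 is then Hermann's degree bound, as applied by Mayr and Meyer. Part 2 is Dubé's degree bound for the reduced Gröbner basis in an elimination order, which consists of differences of monomials.

## A FROM REWRITING SYSTEMS TO SAMPLES

Fix a rewriting system, markings $m_0,\gamma$, and a list of *watched* subsets of $\Pi$. The *cost* of a marking is the number of watched sets on which it is not identically zero. Assume that $m_0$ has cost zero. Let $\kappa$ be the minimum, over derivations from $m_0$ to a marking at least $\gamma$, of the largest cost in the derivation. Put $\kappa=\infty$ if there is no such derivation.

Fix an integer $K\ge1$, and add a rule numbered $0$ with $\alpha_0=\alpha'_0=\gamma$. The weights have coordinates $h,h'$ and, for each rule $j$, coordinates $\lambda_j,\mu_j$. Define the linear expressions
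$$\sigma=\mu_0,\qquad \rho_j=\lambda_j-\mu_j,\qquad m=hm_0+\sum_j\mu_j(\alpha'_j-\alpha_j).$$
Thus $\mu_j$ counts net applications of rule $j$, and $\rho_j$ counts applications in progress.

For an integer linear form $L$, put $\widehat L=2L+h+\sigma$. At lattice points with $h=1$ and $\sigma\in\{0,1\}$,
$$\widehat L>0\iff L\ge0. \tag{1}$$

The sample contains $K+1$ copies of each of the following *hard* forms:

- (H1) $3h-2h'+\sigma$, $\;3h'-2h+\sigma$, and $h+2\sigma$;
- (H2) $\widehat{\rho_j}$ for each rule $j$;
- (H3) $\widehat L$ with $L=m(\pi)-\sum_j\rho_j\alpha_j(\pi)$, for each place $\pi$.

For each watched set $W$, it also contains one copy of $\widehat L$ with $L=-\sum_{\pi\in W}m(\pi)$.

A *base point* is a lattice point with $h=h'=1$, $\sigma=0$, $\rho=0$, and $m=m_0$. Let $p$ be the base point with $\lambda=\mu=0$. Let $\eta$ have $\lambda_0=\mu_0=1$ and all other coordinates zero, and put $q=p+\eta$. For fixed $K$, the construction takes polynomial time.

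**Lemma A.1** (Encoding)**.**

1. *Every form is positive at $p$ and at $\eta$. In particular, $e(p)=e(q)=0$.*
2. *If $\kappa\le k$, then a path in $F_k$ with $h=1$ throughout joins $p$ to $q$.*
3. *If $k\le K$ and a path in $F_k$ joins a base point to a point with $\sigma\ne0$, then $\kappa\le k$.*

*Proof.* For part 1, the forms take the values $1$ or $2m_0(\pi)+1$ at $p$, and the values $1$ or $2$ at $\eta$.

For part 2, keep $h=h'=1$ and $\sigma\in\{0,1\}$, so that the forms (H1) are positive. Suppose that $\rho=0$ and $m\ge\alpha_j$. Raising $\lambda_j$ and then $\mu_j$ applies rule $j$ to $m$ and restores $\rho=0$. By (1), no hard form is violated during these moves, and the error equals the cost of $m$. The reversed moves apply the rule backward.

In this way, follow a derivation of cost at most $k$ to a marking at least $\gamma$. Apply rule $0$, and then undo the earlier moves in reverse order. The path ends at $q$.

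For part 3, stop the path at its first point with $\sigma\ne0$. No hard form is violated on it, since $k\le K$. At $h=h'=1$ and $\sigma=0$, any move of $h$ or $h'$ makes one of the first two forms of (H1) negative. Hence $h=h'=1$ throughout. The third form excludes $\sigma=-1$, so (1) applies on the whole path. It gives $\rho\ge0$ and $m\ge\sum_j\rho_j\alpha_j\ge0$, and it shows that $m$ has cost at most $k$.

The marking changes only when some $\mu_j$ changes. At the end of such a move with the smaller value of $\mu_j$, we have $\rho_j\ge1$ and hence $m\ge\alpha_j$. The move is therefore a legal application of rule $j$. The last move applies rule $0$, so $m\ge\gamma$ there. ∎

## B UNDECIDABILITY AT BUDGET TWO

### B.1 The Stock Game

We associate a one-player game with a counter graph. A position consists of a *walker*, located at a vertex or on an edge, and a *stock* at every vertex. A stock is a vector of nonnegative integer counter values. For each edge $f=(u,v)$, the following steps and their reverses are allowed:

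- The walker steps from $u$ onto $f$.
- The walker steps from $f$ to $v$, and the effect of $f$ is added to the stock at $v$.
- While the walker is on $f$, one unit of a counter not tested by $f$ moves from $u$ to $v$.

A vertex is *occupied* if its stock is nonzero, or if the walker is at it or on an incident edge. A *traversal* starts at either terminal with all stocks zero and ends with the walker at the other terminal. Its cost is the largest number of vertices occupied at once. Let $\tau(N)$ be the least cost of a traversal of $N$, or $\infty$ if there is none.

Call $N$ *passable* if the configurations $(a,0)$ and $(b,0)$ are connected. Call it *blocked* if no configuration at $a$ is connected to one at $b$. If $N$ is passable, the walker can follow the connecting path and carry its whole stock across each edge. Only the ends of the current edge are occupied, so there is a traversal of cost two in each direction.

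The game is a rewriting system. It has a place $[x]$ for each walker location $x$, and a place $(v,i)$ for each vertex $v$ and counter $i$. For example, the third kind of step is the rule $[f]+(u,i)\leftrightarrow[f]+(v,i)$.

Add a location *idle* and the rule $[\mathrm{idle}]\leftrightarrow[a]$. Take $m_0=[\mathrm{idle}]$ and $\gamma=[b]$. For each vertex, watch the set of places that make it occupied. Then $m_0$ has cost zero. Returns to *idle* can be deleted from a derivation, so
$$\kappa\ge\tau(N),\qquad\text{and}\qquad\kappa\le2\ \text{ if $N$ is passable}. \tag{2}$$

### B.2 Amplification

**Lemma B.1.** *Given $n,j\ge0$, one can compute a counter graph $N_j$ that is passable if $n\in U$ and satisfies $\tau(N_j)\ge j+2$ if $n\notin U$.*

*Proof.* We first build the input into the graph $M$ of Proposition 2.4. Join a new first terminal to $a$ by a path that tests each counter and then increments the first counter $n$ times. Join $b$ to a new second terminal by a path that tests each counter. Call the result $M_n$.

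A simple path of configurations between the new terminals enters $M$ at $(a,(n,0))$ and leaves it at $(b,(0,0))$. In between it stays in $M$, since an excursion into an added path would return to the same configuration. Hence $M_n$ is passable if $n\in U$ and blocked otherwise.

*Construction.* Let $N_0$ be a single edge with no counters. It is passable, and $\tau(N_0)=2$.

For $j\ge1$, the graph $N_j$ has the *old* counters of $N_{j-1}$ and two *new* counters. A *link* is an edge with effect zero that tests exactly the old counters. A *corridor* consists of $j+2$ disjoint copies of $N_{j-1}$, joined in series at their terminals by links. Edges inside these copies neither change nor test the new counters.

To obtain $N_j$, replace each edge $f=(u,v)$ of $M_n$ by the series
$$u,\quad\text{link},\quad\text{corridor},\quad\bar f,\quad\text{corridor},\quad\text{link},\quad v.$$
The *central edge* $\bar f$ tests all old counters and acts on the new counters as $f$ does. The terminals are those of $M_n$.

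*The case $n\in U$.* By induction, a corridor can be crossed in either direction with the old counters zero at both ends and the new counters unchanged. A path through $M_n$ therefore gives one through $N_j$.

*The case $n\notin U$.* By induction, $\tau(N_{j-1})\ge j+1$. Suppose that some traversal of $N_j$ has cost at most $j+1$. Call a moment *gathered* if the walker and all the stock lie in one corridor.

We claim that every passage through a corridor contains a gathered moment. When the passage begins, some copy $C$ among the $j+2$ copies has no occupied vertex. The walker later enters $C$ at one terminal and reaches the other. Until it does so, it can leave and reenter $C$ only through the first terminal. Its absences do not alter the old stock in $C$, because every edge leaving $C$ tests all old counters.

Deleting these absences and ignoring the new counters gives a traversal of $N_{j-1}$. So at some moment, with the walker in $C$, at least $j+1$ vertices of $C$ are occupied. No other vertex can then be occupied, which proves the claim.

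The locations outside the corridors fall into *junctions*. Each central edge is a junction, and so is each vertex of $M_n$ together with its incident links. To go from one junction to another, the walker must pass through a corridor. It therefore visits at most one junction between consecutive gathered moments. The same holds before the first gathered moment and after the last.

Label each gathered moment by a configuration $(v,c)$ of $M_n$. Here $v$ is the vertex of $M_n$ linked to the current corridor, and $c$ is the total stock of the new counters. This total changes only when the walker steps between a central edge and its head.

Consider two consecutive gathered moments. If no central edge is visited between them, their labels agree. Otherwise the walker stays on one central edge $\bar f$ and its two corridors. If it returns to its original corridor, the effects cancel and the labels again agree.

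If it changes corridors, the two labels are $(u,c)$ and $(v,c+\delta)$, where $f=(u,v)$ has effect $\delta$. A counter tested by $f$ is neither changed nor carried between these corridors. All its units lie in one corridor at the first moment and in the other at the second, so it has no units. Thus the two labels are adjacent configurations of $M_n$.

There is at least one gathered moment, because the terminals lie in different junctions. The first label is at the starting terminal, and the last is at the other terminal. This contradicts the fact that $M_n$ is blocked. ∎

*Proof of Theorem 1.1.* Apply Appendix A, with parameter $K$, to the stock game on $N_{K-1}$. By (2) and Lemmas A.1 and B.1, we have $\beta(p,q)\le2$ if $n\in U$, and $\beta(p,q)>K$ otherwise. Distinguishing these cases would decide $U$.

For a fixed budget $k\ge2$, take $K=k$. For the statement about $\Phi$, take $K=\max\{2,\Phi(0),\Phi(1),\Phi(2)\}$. The returned value would be at most $K$ exactly when $n\in U$. ∎

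### B.3 Robust Endpoints

We add two groups of examples that cannot both be classified correctly while the hard forms are positive. One move can exchange the two groups, but only at a base point.

*Proof of Theorem 1.4.* Apply Proposition 2.2 to the examples that both endpoints classify correctly. This gives $\beta(p,q)\le e(p)+e(q)$. Also $e(p),e(q)\le\beta(p,q)$, which proves the first statement.

For the second, take the instance $p,q$ from the proof of Theorem 1.1 with $K=2k$. Let $J$ list the hard forms (H1)–(H3) once each, omitting the form (H3) for $[\mathrm{idle}]$. Let $\nu=|J|$, and let $g$ be the sum of the forms in $J$. Then $g(p)=\nu$.

If all hard forms are positive, then $g\ge\nu$, and equality forces a base point. Indeed, equality makes every form in $J$ equal to one. The forms (H1) then give $h=h'=1$ and $\sigma=0$. The others give $\rho=0$ and $m(\pi)=0$ for all $\pi\ne[\mathrm{idle}]$. Every rule preserves the number of walkers, so $m=m_0$.

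Add a coordinate $z$, and add $k$ copies of each of
$$A=(\nu+1)(h-2z)-g,\qquad B=(\nu+1)(2z-h)-g.$$
Choose an integer $T>\theta$, where $\theta$ refers to the enlarged sample, and put $w^*=p+T\eta$. Every old form exceeds $\theta$ at $w^*$. Choose a positive integer $Z$ so that $A>\theta$ at $p'=(w^*,-Z)$, and put $q'=(w^*,Z+1)$. When $h=1$, the reflection $z\mapsto1-z$ exchanges $A$ and $B$. So $p'$ and $q'$ are robust and have $k$ errors each. The same holds for $sp'$ and $sq'$.

*The case $n\in U$.* Take the two-error path from $p$ to $p+\eta$ given by Lemma A.1. Its translates by $0,\eta,\dots,(T-1)\eta$ join $p$ to $w^*$. They violate at most two old forms, since all old forms are positive at $\eta$.

Starting from $p'$, lower $z$ until $A$ is positive over this entire finite path. Follow the path to $p$, and then raise $z$ to zero. The form $A$ stays positive, since $A(p,0)=1$. Now move to $(p,1)$ and follow the reflected route to $q'$. The error never exceeds $k+2$. By Proposition 2.2, $sp'$ is joined to $p'$ and $sq'$ to $q'$ within $F_k$. Hence $\beta(sp',sq')\le k+2$.

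*The case $n\notin U$.* Suppose that a path from $sp'$ to $sq'$ has fewer than $2k$ errors throughout. All hard forms are positive on it, and at every point $A>0$ or $B>0$. The first inequality implies $h-2z\ge1$, and the second implies $h-2z\le-1$.

The path starts in the first case and ends in the second. A move changes $h-2z$ by at most two, so some move takes it from $1$ to $-1$. Just before this move, $A=\nu+1-g>0$. Hence $g=\nu$, and the old coordinates form a base point.

The rest of the path, with $z$ deleted, stays in $F_K$ and ends with $\sigma=sT\ne0$. Lemma A.1 gives $\kappa\le K$, contrary to (2) and Lemma B.1. So $\beta(sp',sq')\ge2k$, and the first statement gives equality.

Finally, given $c<2$, choose $k$ with $c(k+2)<2k$. A value between $\beta$ and $c\beta$ would distinguish the two cases. ∎

## C SMALL BUDGETS AND FIXED SAMPLES

We pass to a space in which feasibility is preserved by translation. Write $\ell=(\ell_1,\dots,\ell_t)$, and lift each weight to
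$$\iota(w)=(w,\ell(w)-\mathbf1)\in\mathbb Z^d\times\mathbb Z^t.$$
Call the last $t$ coordinates *slacks*. A move in this space adds $\pm(v,\ell(v))$, where $v$ is a standard basis vector. Let $\Omega_k$ be the set of points with at most $k$ negative slacks. The paths in $\Omega_k$ starting at $\iota(p)$ are exactly the lifts of paths in $F_k$ starting at $p$.

For $W\subseteq\{1,\dots,t\}$, let $P_W$ be the monoid of points whose slacks outside $W$ are nonnegative. Then
$$\Omega_k+P_W\subseteq\Omega_{k+|W|}. \tag{3}$$
Connectivity by moves within $P_W$ is a congruence on $P_W$. It is generated by the pairs $(\delta^-,\delta^+)$ of negative and positive parts of the moves $\delta$. Abbreviate $P=P_\varnothing$ and $P_i=P_{\{i\}}$.

*Proof of Theorem 1.2.* For hardness, apply Lemma A.1 to an instance of Proposition 2.5, with $K=1$ and no watched sets. If the derivation exists, then $\beta(p,q)=0$. Otherwise $\beta(p,q)>1$.

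For membership, we may assume that $t\ge1$ and that both endpoints are feasible. We show that if they are connected, then some connecting path has doubly exponential entries. Such a path can be guessed one point at a time in exponential space, and Savitch's theorem removes the nondeterminism.

Let $\Delta\ge2$ bound the entries of the moves and of $\iota(p),\iota(q)$. Use Proposition 2.6 with $n=d+t$, and put $D_1=\Delta^*$ and $D_2=(3D_1)^*$. Both are at most doubly exponential in a polynomial of the input length. For $k=0$ we have $\Omega_0=P$, so part 1 of that proposition suffices.

Let $k=1$. The *core* consists of the points of $\Omega_1$ whose slacks are all at least $-\Delta$. It contains both endpoints. A feasible point outside the core has one slack $i$ below $-\Delta$. That slack is negative at all its neighbors, so its feasible neighbors lie in $P_i$. Every feasible path between core points therefore splits into two kinds of pieces:

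- a single move within the core;
- a path within one $P_i$ between two core points.

Let $\mathcal R_0$ consist of the pairs of adjacent core points with entries at most $\Delta$. Every piece of the first kind is a $P$-translate of such a pair. To see this, subtract the weight part of one end. In each slack that is nonnegative at both ends, also subtract the smaller value.

For the second kind, let $u_i$ be the unit vector of slack $i$. The core points of $P_i$ form the set $P-\Delta u_i$, and connectivity within $P_i$ is invariant under translation by $\pm u_i$. Part 2 of Proposition 2.6 gives generators for the restriction of this connectivity to $P$. Translate them by $-\Delta u_i$ to obtain $\mathcal R_i$. The ends of every piece in $P_i$ are then joined by a chain of $P$-translates of pairs in $\mathcal R_i$. These pairs have entries at most $2D_1$. By part 1, each is joined by a path in $P_i$ with entries at most $D_2$.

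Thus connected endpoints are joined by a chain of $P$-translates of pairs in $\mathcal R=\bigcup_{i=0}^t\mathcal R_i$. Add $\Delta$ to every slack of the endpoints and of these pairs. They now lie in $P$ and have entries at most $3D_1$. Part 1 supplies a chain with entries at most $D_2$, whose translation vectors have entries at most $2D_2$.

Undo the shift, and replace each translated pair by the translate of its connecting path. By (3), the resulting path lies in $\Omega_1$. Its entries are at most $3D_2$. ∎

*Proof of Proposition 1.5.* For each $W$ and each $0\le k\le t$, let $\equiv_{W,k}$ be the congruence on $P_W$ generated by all pairs in $P_W$ that are connected in $\Omega_k$. By Proposition 2.6, it has a finite generating set, and it is decidable given that set. Build these finitely many generating sets into the algorithm.

On input $p,q$, let $W$ be the set of forms violated by at least one of them. Find the least $k$ with $\iota(p)\equiv_{W,k}\iota(q)$. Then $k\le\beta(p,q)$. By (3), every step of a witnessing chain can be realized by a path in $\Omega_{k+|W|}$, so $\beta(p,q)\le k+|W|$. Return $k+|W|$, and note that $|W|\le e(p)+e(q)$. ∎

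## D THE DIMENSION THRESHOLD

Adding a coordinate that no form uses does not change a bottleneck. It therefore suffices to prove Theorem 1.3 for $d=3$ and $d=4$.

### D.1 Dimension Three

*Proof of Theorem 1.3 for $d=3$.* We decide connectivity in each $F_k$. Discard the zero forms and lower the budget accordingly. We may then assume that $0\le k<t$ and $p,q\in F_k$. The set $F_k$ is the union, over $|I|=t-k$, of
$$C_I=\{w\in\mathbb Z^3:\ell_i(w)>0\text{ for all }i\in I\}.$$
Let $\Delta$ bound the coefficients of the forms, choose an integer $T>\theta$, and put $r=T(\Delta+1)$. Call a lattice point *narrow* if two linearly independent forms have absolute value at most $r$ there. Otherwise call it *wide*.

*Wide points.* We claim that all wide points of $C_I$ are connected within $C_I$. At such a point, the forms indexed by $I$ with value at most $r$ are positive multiples of one another. If there are any, some coordinate move increases each of them by at least one. Repeat this move $T$ times. These forms now exceed $T$, and the other forms indexed by $I$ have stayed above $r-T\Delta=T$. Proposition 2.2 connects all points obtained in this way, which proves the claim.

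Replace the wide points of each $C_I$, if there are any, by one vertex, its *hub*. Keep the feasible narrow points and the edges between them. Join a narrow point to a hub if it is adjacent to a point represented by that hub. Join two hubs if they represent equal or adjacent points. This graph has the same connectivity as $F_k$. The hubs and the edges between them can be computed in Presburger arithmetic.

*Narrow points.* Prescribing the values of two independent forms leaves either no lattice points or a lattice line. The narrow points therefore form a computable finite union of lattice lines. After removing a computable finite set, we are left with disjoint rays $\{w_j+nv_j:n\ge0\}$, where each $v_j$ is primitive.

Every form is affine in $n$ along a ray and along each of its neighboring rays. Beyond a computable value of $n$, all comparisons of these forms with $0$ and $\pm r$ are constant. From there on, feasibility and adjacency to each hub depend only on the ray.

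Far enough out, rays with different direction vectors have no edges between them. For two rays with the same direction vector, adjacency of their $n$th and $n'$th points depends only on $n-n'$. It holds for finitely many values of this difference.

The graph is thus simulated by a computable one-counter automaton. Its states represent the rays, the finitely many remaining points, and the hubs. Its counter records the position on a ray and can be changed freely at a hub. Reachability in such an automaton is decidable, as a special case of pushdown reachability (Bouajjani et al., 1997). ∎

### D.2 Dimension Four

Two coordinates will hold the counters, and the other two will hold the state.

*Proof of Theorem 1.3 for $d=4$.* Start with the graph $M$ of Proposition 2.4.

*Step 1: one kind of test.* A *gate* is an edge with no effect that can be crossed when at least one counter is zero. Represent the counter vector $c$ by $c+(1,1)$. Replace an increment of counter $i$ by a path that decrements it once and increments it twice. Replace a test of counter $i$ by a path that decrements it, crosses a gate, and increments it.

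Starting with both values positive, each new path can be completed, in either direction, exactly when the original edge can be crossed. Both values are then positive again, and turning back midway restores the starting values. So the new graph $M'$ connects $(a,(n+1,1))$ to $(b,(1,1))$ exactly when $n\in U$.

*Step 2: the layout.* Number the vertices of $M'$ from $1$ to $N$ and its edges from $1$ to $E$. Put $H=10N$, $g_1=(10,H)$, and $g_2=(100,2H)$. Use coordinates $(\xi,\zeta,z_1,z_2)$, and call $(\xi,\zeta)$ the *cell*. Take as moves
$$\pm(1,0,0,0),\quad\pm(0,1,0,0),\quad\pm(g_1,1,0),\quad\pm(g_2,0,1).$$
These four vectors form a basis of $\mathbb Z^4$. A change of basis makes them the standard moves and carries integer linear forms to integer linear forms.

Represent vertex $v$ by the *row* of cells $(\xi,2v)$ with $0\le\xi\le1000(E+1)$. If edge $j$ runs from $u$ to $v$ with effect $\delta$, put
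$$a_j=(1000j,\,2u),\qquad b_j=(1000j+10\delta_1+100\delta_2,\,2v).$$
The *gadget* of this edge consists of the cells $a_j+g_1$, $a_j+g_1+g_2$, and $b_j+g_1$, together with the vertical *column* from
$$a_j+(1+\delta_1)g_1+(1+\delta_2)g_2\quad\text{to}\quad b_j+g_1+g_2.$$
The *layout* is the union of the rows and gadgets. Each row and each gadget is connected under the moves.

No move joins two rows, since their heights differ by at least two and by less than $H$. No move joins two gadgets, since their horizontal distance exceeds $100$. All cells of gadget $j$ other than $a_j+g_1$ and $b_j+g_1$ have height above $3H$. Its only contacts with rows are therefore the moves from these two cells to $a_j$ and $b_j$, respectively.

Each cell of gadget $j$ has $\xi=1000j+10o_1+100o_2$ for a unique *offset* $o\in\{0,1,2\}^2$. Every move within the gadget preserves $z-o$. Entering from $a_j$ with $z=c$ gives $z-o=c$. Leaving at $b_j$ then gives $z=c+\delta$.

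In the gadget of a gate, the cells $a_j+g_1$ and $b_j+g_1$ are not adjacent. Every crossing therefore visits the column, where $z=c+(1,1)$.

*Step 3: the penalty.* Let $\varphi$ equal $3$ outside the layout, $1$ on the columns of gates, and $0$ on the rest of the layout. Define
$$\psi=\varphi(\xi,\zeta)+3\,|\{i:z_i<0\}|+|\{i:z_i\ge2\}|.$$
Then $\psi\le2$ exactly when the cell is in the layout, $z\ge0$, and $\min(z_1,z_2)\le1$ if the cell is in the column of a gate. By Step 2, two points on rows are connected in $\{\psi\le2\}$ exactly when the corresponding configurations of $M'$ are connected.

*Step 4: the sample.* Choose an integer $T$ so that $[-T,T]^2$ contains the layout and every cell one move away from it. Translate this box, the layout, and $\varphi$ by $(3T^2,V)$, where $V=10T^3$.

The determinant of the translates of two distinct cells $(x,y)$ and $(x',y')$ is
$$V(x-x')+3T^2(y'-y)+xy'-x'y.$$
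Its absolute value is at least $4T^3-2T^2$ if $x\ne x'$, and at least $T^2$ otherwise. So the cells of the translated box have distinct ratios $\xi/\zeta$. Also $2V/3<\zeta<4V/3$ throughout this box.

Sort the cells by their ratios, and choose a rational $r$ between each consecutive pair. If $\varphi$ rises by $j$ across the pair, add $j$ copies of $r\zeta-\xi$. If it falls by $j$, add $j$ copies of $\xi-r\zeta$. Clear denominators. On the box, the number of these forms violated has the same successive differences as $\varphi$. It therefore equals $\varphi+k_0$ for a constant $k_0$, which is nonnegative because $\varphi$ vanishes on the rows.

For $i=1,2$, add three copies of $2Vz_i+\zeta$ and one copy of $3\zeta-2Vz_i$. On the box, the former is violated exactly when $z_i<0$, and the latter exactly when $z_i\ge2$. Hence $e=k_0+\psi$ whenever the cell is in the box.

Take $k=k_0+2$. A path in $F_k$ that starts in the layout cannot leave it, since its first cell outside would lie in the box and have $\varphi=3$. Let $q$ lie on the row of $b$ with $z=(1,1)$. Let $p_n$ lie on the row of $a$ with $z=(n+1,1)$. Then $p_n$ is in the component of $q$ exactly when $n\in U$. The sample, $k$, and $q$ do not depend on $n$. ∎
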